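# SHARP DAMPING BARRIERS FOR SECOND ORDER ALGEBRAICALLY STABLE DIAGONALLY IMPLICIT RUNGE-KUTTA METHODS IN STRONGLY CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo's LRKOPT method is derived from a two-stage diagonally implicit Runge-Kutta formula that has order two and is algebraically stable and L-stable. With exactly solved stages, a step of length $h$ of this formula multiplies the distance to the minimizer of a strongly convex function by $O(h^{-1})$ as $h\to\infty$. We determine how far the exponent can be raised. Among all algebraically stable diagonally implicit methods with $s$ stages and order at least two, the best exponent is exactly $\lfloor 2s/3\rfloor$. The barrier holds already for nearly quadratic functions of one variable, and it is attained with the help of a new three-stage method. For the distance between two numerical solutions, and for methods with distinct abscissae, the best exponent is $\lfloor s/2\rfloor$, so in that sense Luo's formula is optimal. We also construct singly diagonally implicit methods in the same class whose exponent for the distance to the minimizer is at least $(4/7-o(1))s$.

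*Mathematics subject classification:* 65L06, 65L20, 65K05, 90C25.

*Key words:* Runge-Kutta method, Algebraic stability, Damping order, Superlinear convergence, Lower bound.

## 1. Introduction

Consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and $\mu$-strongly convex. Its minimizer $x^\star$ attracts every solution of

$$\frac{dx}{dt}=-\nabla f(x). \tag{1.2}$$

An implicit integrator with growing time steps follows (1.2) at first and can then converge superlinearly to $x^\star$. For the backward Euler method this is Rockafellar's theorem on the proximal point algorithm [10].

Luo [8] replaced backward Euler by a singly diagonally implicit Runge-Kutta (SDIRK) formula chosen to have order two, algebraic stability and L-stability. He linearized it, doubled the time step after every successful Armijo test, and proved superlinear convergence of the resulting LRKOPT method. The source of this convergence is damping: a long step multiplies the error by $O(h^{-1})$. Two stages thus yield one power of $h$, whereas two backward Euler steps yield two. We ask how much of this loss is forced by Luo's requirements on the formula.

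For linear problems, damping is measured by the order of the zero of the stability function at infinity. Order stars bound the order of an A-stable method in terms of the degree of its numerator [13]. Shankar [12] has recently constructed fully implicit algebraically stable methods with the largest linear damping order, which is $s$ for $s$ stages and order two. For second order diagonally implicit (DIRK) methods, A-stability still allows $s-1$ (see Section 4).

For nonlinear problems the basic tool is algebraic stability [1, 2], which limits DIRK methods to order four [3]. The closest work to ours is that of Hairer and Zennaro [6], who characterize the optimal contraction factor of a given method under a one-sided Lipschitz condition. Energy decay and contractivity for gradient systems are studied in [4, 9, 11]. We know of no earlier bound on nonlinear damping in terms of the number of stages, other than those implied by the linear theory.

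For algebraically stable DIRK methods with $s$ stages and order at least two we prove the following.

1. The best worst-case reduction of $\|x-x^\star\|$ in one step is of exact order $h^{-\lfloor 2s/3\rfloor}$ (Corollary 2.3 and Theorem 3.4).
2. For any prescribed sequence of sufficiently large steps tending to infinity, a single $C^2$ function enforces this barrier at every iteration, up to a logarithm (Theorem 3.5).
3. If the abscissae are distinct, the best worst-case Lipschitz constant of one step is of exact order $h^{-\lfloor s/2\rfloor}$ (Corollary 2.3 and Theorem 3.6).
4. In the sense of item 1, Luo's ratio of one power of $h$ per two stages can be exceeded by SDIRK methods too (Theorem 4.1).

These results concern the Runge-Kutta formulas with exactly solved stages, as in (2.6)-(2.8) of [8], before linearization. Cost is measured by the number of implicit solves.

Section 2 gives the definitions and the three-stage method. Section 3 proves the barriers. Section 4 treats SDIRK methods and shows that none of the three requirements (order, stability, triangular structure) can be dropped. The symbol $\|\cdot\|$ stands for the Euclidean norm, and $e=(1,\dots,1)^T$.

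## 2. The Three-Stage Method

A DIRK method is given by a lower triangular matrix $A=(a_{ij})$ with positive diagonal and a weight vector $b$. Its abscissae are the entries of $c=Ae$. It is an SDIRK method if the diagonal entries are equal. One step for (1.2) is

$$X_i=x+\sum_{j\le i}a_{ij}K_j,\qquad K_i=-h\nabla f(X_i),\qquad \Phi_h(x)=x+\sum_{i=1}^s b_iK_i. \tag{2.1}$$

The stability function is $R(z)=1+zb^T(I-zA)^{-1}e$.

We use standard properties of the resolvent $J_\gamma=(I+\gamma\nabla f)^{-1}$, $\gamma>0$ (see [10]). It fixes $x^\star$ and has Lipschitz constant at most $1/(1+\mu\gamma)$, and the maps $I-J_\gamma$ and $2J_\gamma-I$ are nonexpansive. Eliminating the $K_i$ from (2.1) gives

$$X_j=J_{a_{jj}h}\Big(\alpha_{j0}x+\sum_{1\le i<j}\alpha_{ji}X_i\Big),\qquad \Phi_h(x)=R(\infty)x+\sum_{i=1}^s(b^TA^{-1})_iX_i, \tag{2.2}$$

where all the combinations are affine and depend only on $(A,b)$.

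We measure damping by

$$\rho(h)=\sup\frac{\|\Phi_h(x)-x^\star\|}{\|x-x^\star\|},\qquad L(h)=\sup\frac{\|\Phi_h(x)-\Phi_h(y)\|}{\|x-y\|}.$$

The suprema run over all dimensions, all $\mu$-strongly convex $f\in C^1$, and all points for which the denominators are nonzero. The *convergence exponent* and the *contraction exponent* are

$$\theta=\sup\{q:\rho(h)=O(h^{-q})\},\qquad \theta_c=\sup\{q:L(h)=O(h^{-q})\}\qquad(h\to\infty).$$

Since $\rho$ and $L$ depend only on $\mu h$, the exponents do not depend on $\mu$. Clearly $\theta_c\le\theta$, and $\theta$ is at most the order of the zero of $R$ at infinity. By (2.2), we have $\theta_c\ge0$ always and $\theta_c\ge1$ if $R(\infty)=0$.

The method is *algebraically stable* if all $b_i\ge0$ and

$$M=BA+A^TB-bb^T\succeq0,\qquad B=\mathrm{diag}(b_1,\dots,b_s).$$

This is the criterion used in [8]. It implies B-stability [1, 2], and is equivalent to it for irreducible methods [7].

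Let $\mathcal B_s$ be the set of algebraically stable $s$-stage DIRK methods of order at least two, that is, with $b^Te=1$ and $b^Tc=1/2$. For these methods $e^TMe=2b^Tc-(b^Te)^2=0$, and hence

$$Me=0. \tag{2.3}$$

This is Butcher's simplifying assumption $D(1)$ (see [5]).

Suppose methods from $\mathcal B_{s_1}$ and $\mathcal B_{s_2}$ are applied in turn, with steps $\alpha h$ and $(1-\alpha)h$, where $0<\alpha<1$. The composition belongs to $\mathcal B_{s_1+s_2}$, because its matrix $M$ is block diagonal with blocks $\alpha^2M_1$ and $(1-\alpha)^2M_2$. Each of its exponents is at least the sum of those of the two factors.

The implicit midpoint rule belongs to $\mathcal B_1$. Luo's formula

$$A=\begin{bmatrix}r&0\\1-2r&r\end{bmatrix},\qquad b=\begin{bmatrix}1/2\\1/2\end{bmatrix},\qquad r=1\pm\frac{\sqrt2}{2}, \tag{2.4}$$

belongs to $\mathcal B_2$ and has $R(\infty)=0$ [8]. The method of Table 1 doubles its convergence exponent with one more stage.

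| $c$ | | $A$ | |
|---|---|---|---|
| $3/5$ | $3/5$ | $0$ | $0$ |
| $5/4$ | $3/5$ | $13/20$ | $0$ |
| $-11/25$ | $-21/25$ | $-26/25$ | $36/25$ |
| $b^T$ | $33/130$ | $2/5$ | $9/26$ |

Table 1: A second order algebraically stable method with convergence exponent two.

**Algorithm 2.1.** *One step of the method of Table 1, in the form (2.2).*

Step 1: Compute $X_1=J_{3h/5}(x)$.

Step 2: Compute $X_2=J_{13h/20}(X_1)$.

Step 3: Compute $X_3=J_{36h/25}\big((12x+X_1-8X_2)/5\big)$.

Step 4: Return $\Phi_h(x)=X_2+\frac{25}{104}(X_3-X_1)$.

The third stage nearly repeats the first, and only their difference enters the result.

**Theorem 2.2.** *The method of Table 1 belongs to $\mathcal B_3$ and satisfies $\rho(h)\le4(\mu h)^{-2}$ for all $h>0$.*

*Proof.* Direct calculation gives $b^Te=1$, $b^Tc=1/2$ and

$$M=\frac{9}{16900}\begin{bmatrix}451&260&-711\\260&676&-936\\-711&-936&1647\end{bmatrix}.$$

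Here $Me=0$ and the leading $2\times2$ block is positive definite, so $M\succeq0$.

We may assume $x^\star=0$. Step 1 says that $h\nabla f(X_1)=\frac53(x-X_1)$, and therefore

$$X_1=J_{36h/25}\big((12x-7X_1)/5\big).$$

This argument differs from the one in Step 3 by $\frac85(X_1-X_2)$. Also $\|X_1-X_2\|\le\|X_1\|$, since $I-J_\gamma$ is nonexpansive and vanishes at $0$. With $\xi=\mu h$ we obtain

$$\|\Phi_h(x)\|\le\frac{1}{1+3\xi/5}\left(\frac1{1+13\xi/20}+\frac{5/13}{1+36\xi/25}\right)\|x\|\le\frac{325}{108}\,\xi^{-2}\|x\|.\qquad\square$$

**Corollary 2.3.** *For every $s\ge1$, the set $\mathcal B_s$ contains*

*(a) a method with $\rho(h)=O(h^{-\lfloor 2s/3\rfloor})$, which can be taken of order three if $s=3m+2$ with $m\ge1$;*

*(b) a method with distinct abscissae and $L(h)=O(h^{-\lfloor s/2\rfloor})$.*

*Proof.* For (a), compose $\lfloor s/3\rfloor$ copies of Table 1. Add a midpoint step if one stage remains, or a step of (2.4) if two remain.

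For the claim about order three, put $E=\sum b_ic_i^2-1/3$. By (2.3), $\sum b_ic_i^2+b^TAc=1/2$, so a method in $\mathcal B_s$ has order three if $E=0$. A composition with step fractions $\alpha_j$ has $E=\sum\alpha_j^3E_j$, because each of its quadrature rules is exact for linear functions. Table 1 has $E>0$, since $b_2c_2^2=5/8$. Formula (2.4) with $r=1-\sqrt2/2$ has $E=r-1/3<0$. Suitable positive fractions therefore give $E=0$.

For (b), compose $\lfloor s/2\rfloor$ copies of (2.4), and one midpoint step if $s$ is odd, with equal fractions. The abscissae are distinct because $r$ is irrational. $\square$

## 3. Analysis of the Barriers

Throughout this section we fix a method in $\mathcal B_s$ and work with functions of one variable. Of its stability properties only (2.3) is used.

Algorithm 2.1 shows the main difficulty. When two stages nearly coincide, the gradients at these stages cannot be prescribed independently. We therefore compare each stage either with the minimizer or with an earlier stage.

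A *parent map* assigns to each stage $j$ an index $\pi(j)\in\{\star,1,\dots,j-1\}$. We call $j$ a *root* if $\pi(j)=\star$, and a *child* of $\pi(j)$ otherwise. Put $X_\star=K_\star=0$. For $z\in R^s$ with $a_{jj}z_j\ne1$ for all $j$, define $\Psi_\pi(z)$ by the linear system

$$X=e+AK,\qquad K_j-K_{\pi(j)}=z_j(X_j-X_{\pi(j)}),\qquad \Psi_\pi(z)=1+b^TK. \tag{3.1}$$

Let $T$ be the unit lower triangular matrix with $(TX)_j=X_j-X_{\pi(j)}$. Put $D=TX$ and $\chi=Te$, so that $\chi$ is the indicator vector of the roots. The matrix $\tilde A=TAT^{-1}$ is lower triangular with the same diagonal as $A$, and

$$TK=\tilde A^{-1}(D-\chi),\qquad (TK)_j=z_jD_j.$$

We solve the $j$th equation for $D_j$ and set $D_0=1$. This gives

$$D_j=u_j\sum_{i=0}^{j-1}w_{ji}D_i,\qquad u_j=\frac1{1-a_{jj}z_j},\qquad \Psi_\pi=\sum_{i=0}^{s}w_{s+1,i}D_i, \tag{3.2}$$

with coefficients $w_{ji}$ independent of $z$.

Form the directed graph on $\{0,\dots,s+1\}$ with an edge $i\to j$ whenever $i<j$ and $w_{ji}\ne0$. A *path* will always lead from $0$ to $s+1$. It is determined by its set $P$ of interior vertices, and we write $w(P)\ne0$ for the product of its edge coefficients. Expanding (3.2) yields

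$$\Psi_\pi(z)=\sum_Pw(P)\prod_{j\in P}u_j. \tag{3.3}$$

Paths exist because $\Psi_\pi(0)=1$. Let $d_\pi$ be the least value of $|P|$.

**Lemma 3.1.** *Every parent map satisfies $3d_\pi\le2s$. If all stages are roots, then $2d_\pi\le s$.*

*Proof.* Put $\chi_0=\chi_{s+1}=1$. At $z=0$, (3.2) reads $\chi_j=\sum_{i<j}w_{ji}\chi_i$ for $1\le j\le s+1$. Thus every vertex $j\ge1$ with $\chi_j=1$ has a predecessor $i$ with $\chi_i=1$. Going backwards from $s+1$, we find a path whose interior vertices are all roots. In particular there are at least $d_\pi$ roots.

For $1\le m\le d_\pi$, the $m$th *layer* is the set of vertices at distance exactly $m$ from $0$. The layers are disjoint sets of stages. The distance from $0$ increases by at most one along an edge, so every path meets every layer. If $\nu$ layers consist of a single stage, then

$$s\ge2d_\pi-\nu. \tag{3.4}$$

Let $\{k\}$ be such a layer. Then $k$ lies on every path, so it is a root. We claim that it has a child.

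Suppose it has none. Then the $k$th row and column of $T$ are those of the identity matrix. Take $z_k=\zeta+t$ and $z_j=\zeta$ for $j\ne k$. The matrix $Z=\mathrm{diag}(z_j)$ then commutes with $T$, so (3.1) gives $K=ZX$ and

$$\Psi_\pi=1+b^TZe+b^TZAZe+O(\|Z\|^3).$$

At $\zeta=t=0$ it follows that

$$\partial_\zeta\partial_t\log\Psi_\pi=b_kc_k+(A^Tb)_k-b_k\,b^Te=(Me)_k=0.$$

On the other hand, every term of (3.3) contains $u_k$. Hence $\Psi_\pi$ is $(1-a_{kk}(\zeta+t))^{-1}$ times a function of $\zeta$ alone, and the same derivative equals $a_{kk}^2>0$. This contradiction proves the claim.

Children are not roots, and different stages have different children. Therefore

$$s\ge d_\pi+\nu. \tag{3.5}$$

Adding (3.4) and (3.5) gives $2s\ge3d_\pi$. If all stages are roots, the claim forces $\nu=0$, and (3.4) gives $s\ge2d_\pi$. $\square$

**Lemma 3.2.** *Every neighbourhood of $e$ contains a positive vector $\sigma$ for which there are $\epsilon>0$ and $H\ge1$ such that*

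$$|\Psi_\pi(-h\sigma)|\ge\epsilon h^{-d_\pi}\qquad\text{for all parent maps }\pi\text{ and all }h\ge H.$$

*Proof.* By (3.3),

$$\lim_{h\to\infty}h^{d_\pi}\Psi_\pi(-h\sigma)=\sum_{|P|=d_\pi}w(P)\prod_{j\in P}\frac1{a_{jj}\sigma_j}.$$

Different paths give different monomials, so the right side is a nonzero polynomial in the variables $1/\sigma_j$. There are finitely many parent maps, and we choose $\sigma$ so that none of these polynomials vanishes. $\square$

Next we realize one of the systems (3.1) by a convex function. Prescribing data at the stages and then interpolating is the classical way to prove necessary conditions for B-stability [1, 7]. Here the choice of parents keeps the data consistent.

**Lemma 3.3.** *Let $0<\tau\le1/2$, $h>0$, and $|\sigma_j-1|\le5^{-s}\tau$ for all $j$. There are a parent map $\pi$ and a $\tau$-Lipschitz function $\varphi$ with $\varphi(0)=0$ such that $f'(y)=y+\varphi(y)$ gives $\Phi_h(1)=\Psi_\pi(-h\sigma)$.*

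*Proof.* We construct $\pi(j)$, $X_j$ and $K_j$ for $j=1,\dots,s$ in turn. Put $y_j=1+\sum_{i<j}a_{ji}K_i$. Let $p=\pi(j)$ be an index $i\in\{\star,1,\dots,j-1\}$ that minimizes

$$|y_j-(X_i-a_{jj}K_i)|. \tag{3.6}$$

Define $X_j$ and $K_j$ as the unique solution of

$$X_j-a_{jj}K_j=y_j,\qquad K_j-K_p=-h\sigma_j(X_j-X_p).$$

The resulting vectors solve (3.1) with $z=-h\sigma$.

Put $\Delta_i=-K_i/h-X_i$. We show by induction on $j$ that

$$|\Delta_i-\Delta_{i'}|\le5^{j-s}\tau\,|X_i-X_{i'}|\qquad\text{for }i,i'\in\{\star,1,\dots,j\}. \tag{3.7}$$

The case $j=0$ is trivial. Assume (3.7) for $j-1$, with constant $\eta=5^{j-1-s}\tau\le1/10$. Fix an earlier index $i$, and write $\alpha=|X_j-X_p|$ and $\beta=|X_j-X_i|$. We have $|\Delta_j-\Delta_p|=|\sigma_j-1|\alpha\le\eta\alpha$, and so

$$|\Delta_j-\Delta_i|\le\eta\alpha+\eta|X_p-X_i|\le\eta(2\alpha+\beta). \tag{3.8}$$

With $\gamma=a_{jj}h$, the quantity (3.6) equals

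$$(1+\gamma)\Big|X_j-X_i+\frac{\gamma}{1+\gamma}(\Delta_j-\Delta_i)\Big|.$$

The minimality of $p$ therefore implies $(1-\eta)\alpha\le\beta+\eta(2\alpha+\beta)$, whence $\alpha\le2\beta$. Now (3.8) gives $|\Delta_j-\Delta_i|\le5\eta\beta$, which completes the induction.

By (3.7) with $j=s$, the assignment $X_i\mapsto\Delta_i$ is well defined and $\tau$-Lipschitz, and it sends $0$ to $0$. Let $\varphi$ be any $\tau$-Lipschitz extension. Then $K_j=-hf'(X_j)$, so the $X_j$ are the stages of the step from $x=1$. $\square$

Call $f$ *admissible* if $f'(y)=y+\varphi(y)$, where $\varphi$ is $\frac12$-Lipschitz and $\varphi(0)=0$. Such a function is $\frac12$-strongly convex with minimizer $0$. The resolvents of two admissible functions $f,\tilde f$ satisfy

$$|J_\gamma(y)-\tilde J_\gamma(\tilde y)|\le\frac{|y-\tilde y|+\gamma\sup|f'-\tilde f'|}{1+\gamma/2}.$$

Hence, by (2.2), there is a constant $C\ge1$ depending only on $(A,b)$ such that, for all $h>0$ and all $x$,

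$$|X_j|\le C|x|/h,\qquad |\Phi_h(x)-R(\infty)x|\le C|x|/h, \tag{3.9}$$

$$|\Phi_h(x)-\tilde\Phi_h(x)|\le C\sup|f'-\tilde f'|. \tag{3.10}$$

**Theorem 3.4.** *Let the method belong to $\mathcal B_s$, let $d=\lfloor 2s/3\rfloor$, and let $0<\tau\le1/2$. There are $\epsilon,H>0$ such that for every $h\ge H$ some admissible $f\in C^\infty(R)$ with $|f''-1|\le\tau$ satisfies*

$$|\Phi_h(1)|\ge\epsilon h^{-d}.$$

*Moreover, $f'(y)=y$ outside the set $|\Phi_h(1)|/(6C)\le|y|\le2C/h$. Consequently, the largest convergence exponent in $\mathcal B_s$ is exactly $\lfloor 2s/3\rfloor$.*

*Proof.* Choose $\sigma$ by Lemma 3.2 with $|\sigma_j-1|\le5^{-s}\tau$. For each large $h$, Lemmas 3.1-3.3 give a function $\varphi$ for which the step from $1$ ends at a point $v$ with $|v|\ge\epsilon h^{-d}$.

By (3.9), $|X_j|\le C/h$, and hence $|\Delta_j|\le\tau C/h$. We may therefore take $\varphi$ to be the piecewise linear interpolant that vanishes for $|y|\ge2C/h$, since it is still $\tau$-Lipschitz.

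Put $\delta=|v|/(4C)$. The function $\mathrm{sgn}(\varphi)\max\{|\varphi|-\delta,0\}$ is $\tau$-Lipschitz and vanishes within distance $2\delta$ of every zero of $\varphi$. Convolve it with a smooth probability density supported in $[-\delta,\delta]$, and call the result $\psi$. Then $|\psi'|\le\tau$ and $|\psi-\varphi|\le2\delta$, and $\psi$ vanishes for $|y|\le\delta$ and for $|y|\ge2C/h$.

For $f'(y)=y+\psi(y)$, (3.10) gives $|\Phi_h(1)-v|\le|v|/2$. Thus $|\Phi_h(1)|\ge\frac\epsilon2h^{-d}$ and $\delta\ge|\Phi_h(1)|/(6C)$. This proves the first two assertions after renaming $\epsilon$. The last one follows with Corollary 2.3(a). $\square$

The function in Theorem 3.4 depends on $h$. We now combine such functions at different scales to bound the superlinear rate of a whole run.

**Theorem 3.5.** *Let the method belong to $\mathcal B_s$ and let $d=\lfloor 2s/3\rfloor$. There is $H>1$ with the following property. For every sequence $h_k\ge H$ with $h_k\to\infty$, there is $f\in C^2(R)$ with $\frac12\le f''\le\frac32$ and minimizer $0$ such that the iterates $x_0=1$, $x_{k+1}=\Phi_{h_k}(x_k)$ satisfy*

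$$|x_{k+1}|\ge\frac{|x_k|}{h_k^{d}\log h_k}\qquad\text{for all }k\ge0.$$

*Proof.* If $R(\infty)\ne0$, the function $f(y)=y^2/2$ suffices. Assume $R(\infty)=0$.

Apply Theorem 3.4 with $\tau=1/m$ for $m=2,3,\dots$. There are thresholds $H_2<H_3<\cdots$, tending to infinity, such that the function it provides has $|\Phi_h(1)|\ge2h^{-d}/\log h$ whenever $h\ge H_m$. We may assume $H:=H_2\ge36C^2$. For the step $h_k$ use the $m$ with $H_m\le h_k<H_{m+1}$. This gives a derivative $y+\psi_k(y)$ and an end point $v_k$ of the step from $1$, with

$$|v_k|\ge\frac{2}{h_k^d\log h_k},\qquad \sup|\psi_k'|\le\frac12,\qquad \sup|\psi_k'|\to0.$$

Let $\Lambda$ be the set of sequences $\lambda=(\lambda_k)_{k\ge0}$ in $[\frac12,\frac32]$, with the product topology. For $\lambda\in\Lambda$ define

$$t_0=1,\qquad t_{k+1}=\lambda_kv_kt_k,\qquad f_\lambda'(y)=y+\sum_{k\ge0}t_k\psi_k(y/t_k). \tag{3.11}$$

The $k$th term of the sum is supported in $\alpha_k\le|y|\le\beta_k$, where

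$$\alpha_k=\frac{|v_kt_k|}{6C},\qquad \beta_k=\frac{2C|t_k|}{h_k},$$

and it is bounded by $\beta_k$. By (3.9), $|v_k|\le C/h_k$, so $\alpha_k\le\beta_k$. Also

$$\beta_{k+1}\le\frac{18C^2}{H}\,\alpha_k\le\frac{\alpha_k}{2}.$$

The supports are therefore disjoint and shrink to $0$. Since $\sup|\psi_k'|\to0$, the function $f_\lambda$ is admissible and of class $C^2$, with $f_\lambda''(0)=1$.

Consider the step of length $h_k$ from $t_k$ for $f_\lambda$, and write its end point as $F_k(\lambda)v_kt_k$. By (3.9) its stages lie in $|y|\le\beta_k/2$. The terms of (3.11) with index below $k$ vanish there, so deleting them does not change the step. If the sum consisted of the $k$th term alone, the end point would be $v_kt_k$, by scaling. The later terms have a sum bounded by $\beta_{k+1}\le\alpha_k$. Hence (3.10) gives

$$|F_k(\lambda)-1|\le\frac{C\alpha_k}{|v_kt_k|}=\frac16.$$

Thus $F=(F_k)_{k\ge0}$ maps $\Lambda$ into itself. Each term of (3.11) depends continuously, in the supremum norm, on finitely many coordinates of $\lambda$, and the $k$th term is bounded by $2^{-k}\beta_0$. By (2.2) and (3.10), $F$ is continuous.

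The Schauder-Tychonoff theorem now gives $\lambda\in\Lambda$ with $F(\lambda)=\lambda$. For this $f_\lambda$ we have $x_k=t_k$ for all $k$, and so $|x_{k+1}|\ge|v_k||x_k|/2$. $\square$

Take the doubling steps $h_k=2^kh_0$ used in successful iterations in [8], with $h_0\ge H$. The methods of Corollary 2.3(a) give

$$\|x_k-x^\star\|\le2^{-dk^2/2+O(k)}\|x_0-x^\star\|$$

for every strongly convex $f\in C^1$ and every starting point. By Theorem 3.5, every method in $\mathcal B_s$ has error at least $2^{-dk^2/2-O(k\log k)}$ on some strongly convex $C^2$ function. The coefficient of $k^2$ is therefore optimal. We do not claim that this function has a Lipschitz continuous second derivative.

**Theorem 3.6.** *If a method in $\mathcal B_s$ has distinct abscissae, then $L(h)\ge\epsilon h^{-\lfloor s/2\rfloor}$ for some $\epsilon>0$ and all large $h$. The largest contraction exponent of such methods is exactly $\lfloor s/2\rfloor$.*

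*Proof.* We may take $\mu=1/2$. Let $\pi$ make every stage a root, and choose $\sigma$ by Lemma 3.2 with $|\sigma_j-1|<1/2$.

For $f(y)=y^2/2$ and $x=1$, the stages are rational functions of $h$ with $X_j=1-c_jh+O(h^2)$ as $h\to0$. They are different functions, so their values are pairwise distinct for all large $h$.

Fix such an $h$. Using small disjoint neighbourhoods of the $X_j$, choose a smooth $\psi$ with $|\psi'|\le1/2$, $\psi(X_j)=0$ and $\psi'(X_j)=\sigma_j-1$. For $f'(y)=y+\psi(y)$ the stages are unchanged. Differentiating (2.1) with respect to $x$ gives $\Phi_h'(1)=\Psi_\pi(-h\sigma)$. Lemmas 3.1 and 3.2 yield the bound, and Corollary 2.3(b) shows that it is attained. $\square$

The systems (1.2) have one-sided Lipschitz constant $-\mu$. Theorem 3.6 therefore also bounds from below the error growth function of [6] at the argument $-\mu h$.

## 4. Further Examples

Table 1 has three different diagonal entries, while Luo's formula uses a single resolvent. Repeating a long chain of stages, instead of one stage, improves on the ratio $\theta/s=1/2$ under this restriction as well.

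**Theorem 4.1.** *For every odd $m\ge1$ there is an SDIRK method in $\mathcal B_s$, with $s=(7m^3+3m^2+m+1)/2$ and some diagonal entry $r>0$, such that*

$$\rho(h)\le9\,(1+r\mu h)^{-2m^3}\qquad\text{for all }h>0.$$

*In particular $\theta>s/2$ for $m\ge5$, and $\theta\ge(4/7-o(1))s$ as $m\to\infty$.*

*Proof.* Put

$$l=m^3,\quad N_1=\tfrac12(m+1)(m^2+1),\quad N_2=m^2,\quad W=lm+1,\quad V=(l+1)m-l.$$

Since $0<V\le N_2^2$, there is $\beta\in(0,N_2]$ with $\beta(2N_2-\beta)=V$. Write $J=J_\gamma$ and $S=2J-I$, and let powers denote iteration. Define $x_+$ by

$$\begin{aligned}
a&=J^l(x),\\
p&=\big(S^{N_1}(a)-a\big)/(2N_1),\\
q&=\big(a-J^l(x-Wp)\big)/W,\\
\bar y&=J^l(y),&&\text{where } y=a+(m+1)p-2q,\\
t&=\big(S^{N_2}(\hat y)-\hat y\big)/(2N_2),&&\text{where }\hat y=\bar y+(1-V/\beta)q,\\
x_+&=\bar y+q+\beta t.
\end{aligned} \tag{4.1}$$

This uses $3l+N_1+N_2=s$ evaluations of $J$, arranged in five chains.

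Each evaluation is a stage $X_i$, equal to its argument plus $K_i=-\gamma\nabla f(X_i)$. The quantities $p$ and $t$ are the means of the $K_i$ over the second and fifth chains. Also $q=p+(\Sigma_1-\Sigma_3)/W$, where $\Sigma_j$ is the sum of the $K_i$ over the $j$th chain. Hence (4.1) has the form (2.1) with step $\gamma$ and unit diagonal. Its weights on the five chains are the positive numbers

$$1-1/W,\qquad m/N_1,\qquad 1/W,\qquad 1,\qquad \beta/N_2.$$

To examine $M$, treat the $K_i$ as free real variables and put $x=0$. Then

$$K^TMK=2\sum_i b_iX_iK_i-x_+^2.$$

A chain of $l$ applications of $J$ leading from $\xi$ to $\xi'$ satisfies

$$2\sum X_iK_i=\xi'^2-\xi^2+\sum K_i^2\ge\xi'^2-\xi^2+(\xi'-\xi)^2/l,$$

with equality if its $K_i$ are equal. A chain of applications of $S$ satisfies $2\sum X_iK_i=(\xi'^2-\xi^2)/2$. Therefore $K^TMK\ge Q_1+Q_2+Q_3-x_+^2$, with equality at $K=e$, where

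$$\begin{aligned}
Q_1&=\Big(1-\frac1W\Big)\Big(1+\frac1l\Big)a^2+2mp(a+N_1p)\\
&\qquad+\frac1W\Big[(a-Wq)^2-W^2p^2+\frac{(a+W(p-q))^2}{l}\Big],\\
Q_2&=\bar y^2-y^2+(\bar y-y)^2/l,\\
Q_3&=2\beta t(\hat y+N_2t).
\end{aligned}$$

We expand, using $2mN_1=lm+l+m^2+m$ and the definitions of $W$, $V$ and $\beta$. This gives the identities

$$\begin{aligned}
Q_1&=(y+q)^2+(l+V)q^2+(a-lp+p-q)^2/l,\\
(y+q)^2+lq^2+Q_2&=(\bar y+q)^2+(\bar y-y-lq)^2/l,\\
(\bar y+q)^2+Vq^2+Q_3&=x_+^2+V(q-t)^2.
\end{aligned}$$

Adding them, we obtain

$$K^TMK\ge\frac{(a-lp+p-q)^2}{l}+\frac{(\bar y-y-lq)^2}{l}+V(q-t)^2\ge0.$$

At $K=e$ we have $a=\bar y-y=l$ and $p=q=t=1$, so $e^TMe=0$, that is, $2b^TAe=(b^Te)^2$. Multiplying $A$ and $b$ by $r=1/(b^Te)$ thus gives an SDIRK method in $\mathcal B_s$. Its step of length $h$ is (4.1) with $\gamma=rh$.

For the damping estimate, return to an actual step with $x^\star=0$, and put $\kappa=(1+\mu\gamma)^{-l}$. Since $J^l$ is $\kappa$-Lipschitz and $S$ is nonexpansive,

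$$\|a\|\le\kappa\|x\|,\qquad \|p\|\le\|a\|/N_1,\qquad \|q\|\le\kappa\|p\|.$$

We have $N_1\ge m+1\ge2$ and $|1-V/\beta|\le2N_2\le2N_1$. It follows that

$$\|q\|\le\tfrac12\kappa^2\|x\|,\qquad \|\bar y\|\le\kappa\|y\|\le3\kappa^2\|x\|,\qquad \beta\|t\|\le\|\hat y\|\le5\kappa^2\|x\|.$$

Hence $\|x_+\|\le9\kappa^2\|x\|$. $\square$

Finally, both barriers fail if any one of the three requirements on the method is removed.

*Order.* The composition of $s$ equal backward Euler steps is an algebraically stable SDIRK method of order one with $\theta_c=s$.

*Triangular structure.* The two-stage Lobatto IIIC method is algebraically stable and has order two [5]. Its equations reduce to $\Phi_h(x)=J_h^2(2x-\Phi_h(x))$, so $L(h)\le2/((1+\mu h)^2-1)$ and $\theta_c=2$.

*Algebraic stability.* For $s\ge2$ and $r=1/(s+\sqrt s)$, consider the SDIRK method

$$\Phi_h=(1+\sqrt s)J_{rh}^{\,s}-\sqrt s\,J_{rh}^{\,s-1},\qquad R(z)=\frac{1+\sqrt s\,rz}{(1-rz)^s}. \tag{4.2}$$

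It has order two, because $\log R(z)=z+O(z^3)$. It is L-stable, because $1+sr^2y^2\le(1+r^2y^2)^s$ for real $y$ and $R(\infty)=0$. Its contraction exponent is $s-1$.

Table 2 collects the exponents. The upper bounds come from the stability functions, except for $\theta_c$ in the last row, which comes from Theorem 3.6.

Table 2: Contraction and convergence exponents.

| Method | Type | Stages | Order | Algebraically stable | $\theta_c$ | $\theta$ |
|---|---|---|---|---|---|---|
| Repeated backward Euler | SDIRK | $s$ | 1 | yes | $s$ | $s$ |
| Lobatto IIIC | fully implicit | 2 | 2 | yes | 2 | 2 |
| Formula (4.2) | SDIRK | $s\ge2$ | 2 | no | $s-1$ | $s-1$ |
| Luo's formula (2.4) | SDIRK | 2 | 2 | yes | 1 | 1 |
| Algorithm 2.1 | DIRK | 3 | 2 | yes | 1 | 2 |

Two questions remain open. For SDIRK methods in the classes $\mathcal B_s$, the supremum of $\theta/s$ lies between $4/7$ and $2/3$, and we have not determined it. We also do not know whether algebraically stable DIRK methods of order four can approach the ratio $2/3$, as those of orders two and three do.
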